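# A Short Stability Proof for Decentralized Neuro-Adaptive Exoskeleton Control with Square-Integrable Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**—In physical human-robot interaction (pHRI), a safety argument should be easy to check. The exoskeleton controller of Hejrati and Mattila combines virtual decomposition control (VDC), neural networks, natural adaptation, and a barrier term. Its stability was derived from the virtual stability of fourteen subsystems. This paper gives a short, direct proof. The barrier torque is shown to be itself a natural adaptation law, so that the entire controller consists of damping and two kinds of adaptation. One energy balance then suffices. The setting is a fixed-base arm without environmental contact, following a bounded smooth reference, and started inside the error constraint with positive-definite inertia estimates. Every closed-loop solution is bounded, respects the constraint, and has vanishing tracking errors, provided that the residual is square integrable. The residual is the part of the uncertainty that constant network weights and biases do not represent, and the original proof takes it to be zero. A merely bounded residual is shown to preserve the constraint but not, in general, the full conclusion.

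## I. INTRODUCTION

### A. Overview

Physical human-robot interaction through an exoskeleton couples a robot to an arm whose inertia and muscle torques are unknown. The controller must track a trajectory and keep the error within a prescribed range. Hejrati and Mattila [1] designed such a controller for a seven-joint upper limb exoskeleton. Their main result, Theorem 4, states that the coupled system is asymptotically stable. Its proof also concludes that the signals are bounded and that the error constraint holds. This paper keeps their model and controller and simplifies the proof.

### B. Related Works

*1) Stability of VDC:* In Zhu's framework [2], every link and actuator receives an accompanying function. Virtual power flows (VPFs) cancel between neighbors, and a general theorem converts virtual stability into stability of the robot. This is the route of [1] and of its precursor [3]. It is retained in [4] and in the recent geometric scheme [5], which obtain ultimate boundedness under uncertainty for other controllers. In [5], the VPFs are motivated by virtual work. An older route is the energy argument of Slotine and Li [6], applied to Newton-Euler recursions in [7]. Wensing and Slotine [8] explain how body-level dynamics induce the required structure in joint space. The energy argument and the use of virtual work below come from this literature.

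*2) Adaptation and State Constraints:* The natural adaptation law and its log-determinant storage function are due to Lee, Kwon, and Park [9], and the mirror-descent view is developed in [10]. The passivity of gradient adaptation is classical [11]. The logarithmic barrier Lyapunov function (BLF) is due to Tee, Ge, and Tay [12]. In [1], the barrier and the adaptation are analyzed as separate mechanisms. Scalar logarithmic barriers are familiar special cases of the log-determinant in optimization [13], but I have not seen the barrier torque identified with a natural adaptation law.

### C. Aims and Contributions

The aim is a complete proof that needs only linear algebra and calculus. The contributions are as follows.

- The barrier torque is written as a pair of $1\times1$ natural adaptation laws. The state constraint thereby becomes positive definiteness of an estimate, and it needs no argument of its own.
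- Links and actuators are treated by one energy balance. Under Assumption 1, with an initial error inside the constraint and a square-integrable residual, it gives boundedness, constraint satisfaction, stability, and convergence. Virtual stability, VPFs, and the BLF lemma are not used.
- The role of the residual is clarified. The proof in [1] treats the case of zero residual. The boundedness assumptions listed there are not sufficient by themselves, as a sinusoidal human torque shows.

Section II collects two elementary lemmas, and Section III states the model. Section IV presents the controller and the proof. Section V discusses bounded residuals and compares the proofs, and Section VI concludes.

## II. MATHEMATICAL PRELIMINARIES

### A. VDC Foundations

Consider a serial chain of $n$ links with a fixed base and no environmental contact. In [1], $n=7$. In the frame of link $i$, let $V_i$, $F_i$, $F_i^*\in\mathbb R^6$ be the velocity, the force transmitted by joint $i$, and the net force. Let $\mu_i$ be the constant joint axis, $\tau_i$ the motor torque, and $\tau_i^*$ the net actuator torque. Then

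$$
V_i=A_i^\top V_{i-1}+\mu_i\dot q_i,\qquad F_i=F_i^*+A_{i+1}F_{i+1},\qquad \tau_i=\tau_i^*+\mu_i^\top F_i, \tag{1}
$$

where $V_0=0$, $F_{n+1}=0$, and $A_i(q)$ is the smooth force transformation from link $i$ to link $i-1$.

For a desired trajectory $q_d$ and $\Lambda=\operatorname{diag}(\lambda_i)$, define

$$
e=q_d-q,\qquad \dot q_r=\dot q_d+\Lambda e,\qquad e_a=q_r-q,\qquad s=\dot e_a=\dot e+\Lambda e. \tag{2}
$$

The controller runs the same recursions (1) on required quantities, marked by the subscript $r$. It computes $V_{ri}$ from $\dot q_r$, chooses $F_{ri}^*$ and $\tau_{ri}^*$, and commands

$$
\tau_i=\tau_{ri}^*+\mu_i^\top F_{ri}. \tag{3}
$$

Stack all links and actuators as $v=(V,\dot q)$ and $f=(F^*,\tau^*)$, and define $v_r$ and $f_r$ likewise. The velocity error is

$$
\sigma=v_r-v=(\sigma_1,\dots,\sigma_n,s),\qquad \sigma_i=V_{ri}-V_i .
$$

### B. Lemmas and Assumptions

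**Assumption 1.** The trajectory $q_d$ is $C^2$, and $q_d,\dot q_d,\ddot q_d$ are bounded. All gains are constant and positive, or symmetric positive definite if they are matrices. The true pseudo-inertia matrices and their initial estimates are symmetric positive definite.

**Lemma 1 (virtual work).** There is a smooth matrix $J(q)$ with $J^\top J\succeq I$ such that $v=J\dot q$, $v_r=J\dot q_r$, and $\tau=J^\top f=J^\top f_r$. In particular,

$$
\sigma^\top(f_r-f)=0. \tag{4}
$$

**Proof.** Let $N$ have the blocks $A_i^\top$ in positions $(i,i-1)$ and zeros elsewhere, and let $\mu=\operatorname{diag}(\mu_i)$. Then (1) reads $(I-N)V=\mu\dot q$, $(I-N)^\top F=F^*$, and $\tau=\tau^*+\mu^\top F$. Since $N$ is nilpotent, we can take

$$
J=\begin{bmatrix}(I-N)^{-1}\mu\\ I\end{bmatrix}.
$$

The required quantities obey the same equations with the same $\tau$. Hence $\sigma^\top(f_r-f)=s^\top(\tau-\tau)=0$. ∎

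**Lemma 2 (natural adaptation, after [9]).** Fix $L\succ0$ of any size. For $\hat L\succ0$, put

$$
\mathcal D(L\|\hat L)=\sum_j(p_j-1-\log p_j),
$$

where the $p_j$ are the eigenvalues of $L^{1/2}\hat L^{-1}L^{1/2}$. This function of $\hat L$ is nonnegative. Its sublevel sets are compact subsets of the positive-definite cone, and they shrink to $\{L\}$ as the level tends to zero. If $\dot{\hat L}=\gamma^{-1}\hat LS\hat L$ with $S$ symmetric, then

$$
\gamma\dot{\mathcal D}=\operatorname{tr}\big(S(\hat L-L)\big). \tag{5}
$$

**Proof.** The function $p-1-\log p$ is positive except at $p=1$, and it tends to infinity as $p\to0$ or $p\to\infty$. This gives the first claims. Up to a constant, $\mathcal D=\log\det\hat L+\operatorname{tr}(L\hat L^{-1})$. The two terms have derivatives $\gamma^{-1}\operatorname{tr}(S\hat L)$ and $-\gamma^{-1}\operatorname{tr}(SL)$. ∎

## III. THE AUGMENTED HUMAN-ROBOT MODEL

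### A. Rigid Body Part

Each robot link, together with the attached part of the human arm, obeys [1, (13)]:

$$
M_i\dot V_i+C_iV_i+G_i=F_i^*-F_{di}-\Delta_{Di}. \tag{6}
$$

Here $F_{di}$ is a disturbance, and $\Delta_{Di}$ lumps unmodeled dynamics and the mismatch caused by input constraints. As in [1], $M_i\succ0$ is constant, $C_i$ is skew-symmetric, and the model is linear in the constant pseudo-inertia matrix $L_{Bi}$:

$$
M_i\dot V_{ri}+C_iV_{ri}+G_i=Y_{Bi}(L_{Bi}). \tag{7}
$$

The matrix $L_{Bi}$ linearly encodes the mass $m$, first moment $h$, and rotational inertia $\bar I$. With angular velocity $\omega$ and cross-product matrices $[\,\cdot\,]$, one form with all these properties is

$$
M_i=\begin{bmatrix}mI&-[h]\\ [h]&\bar I\end{bmatrix},\qquad
C_i=\begin{bmatrix}m[\omega]&-[\omega][h]\\ [h][\omega]&[\omega]\bar I+\bar I[\omega]\end{bmatrix}.
$$

### B. Actuator Part

With constant inertia $\mathcal I_i>0$, human torque $\tau_{hi}$, and lumped uncertainty $\Delta_{Ji}$, each actuator obeys [1, (16)]:

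$$
\mathcal I_i\ddot q_i=\tau_i^*-\tau_{hi}-\Delta_{Ji},\qquad \mathcal I_i\ddot q_{ri}=Y_{ai}(L_{ai}). \tag{8}
$$

The regressors $Y_{Bi}$ and $Y_{ai}$ are linear maps on symmetric matrices. They depend continuously on $(q,\dot q,\dot q_r,\ddot q_r)$.

The uncertainties are approximated by networks with a vector $\Psi$ of Gaussian basis functions. Fix any **constant** weights $W^*$ and biases $\varepsilon^*$. The *residual* $d=(d_D,d_J)$ is defined by

$$
\begin{aligned}
F_{di}+\Delta_{Di}&=W_{Di}^{*\top}\Psi(\chi_{Di})+\varepsilon_{Di}^*+d_{Di},\\
\tau_{hi}+\Delta_{Ji}&=W_{Ji}^{*\top}\Psi(\chi_{Ji})+\varepsilon_{Ji}^*+d_{Ji}.
\end{aligned} \tag{9}
$$

**Remark 1.** In [1], the disturbances and approximation errors are absorbed into $\varepsilon^*$. The steps from (38) to (39) and from (47) to (48) there replace the derivative of $\hat\varepsilon-\varepsilon^*$ by that of $\hat\varepsilon$. Thus $\varepsilon^*$ is taken to be constant, which is the case $d=0$ of (9).

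## IV. CONTROL LAW AND STABILITY PROOF

### A. Local Control Laws

The controller of [1, (30)–(33), (41)–(44)] is

$$
\begin{aligned}
F_{ri}^*&=K_{Di}\sigma_i+K_{Ii}\!\int_0^t\!\sigma_i+\hat\varepsilon_{Di}+\hat W_{Di}^\top\Psi(\chi_{Di})+Y_{Bi}(\hat L_{Bi}),\\
\tau_{ri}^*&=k_{di}s_i+k_{Ii}\!\int_0^t\! s_i+\hat\varepsilon_{Ji}+\hat W_{Ji}^\top\Psi(\chi_{Ji})+Y_{ai}(\hat L_{ai})+\frac{e_{ai}}{k_{bi}^2-e_{ai}^2},
\end{aligned} \tag{10}
$$

with the updates

$$
\begin{aligned}
\dot{\hat\varepsilon}_{Di}&=\gamma_{2i}\sigma_i,&\dot{\hat W}_{Di}&=\Gamma_{Bi}\Psi(\chi_{Di})\sigma_i^\top,&\dot{\hat L}_{Bi}&=\gamma_1^{-1}\hat L_{Bi}S_{Bi}\hat L_{Bi},\\
\dot{\hat\varepsilon}_{Ji}&=\beta_{2i}s_i,&\dot{\hat W}_{Ji}&=\beta_{1i}\Psi(\chi_{Ji})s_i,&\dot{\hat L}_{ai}&=\zeta^{-1}\hat L_{ai}S_{ai}\hat L_{ai}.
\end{aligned} \tag{11}
$$

The symmetric matrices $S_{Bi}$ and $S_{ai}$ are defined by $\operatorname{tr}(S_{Bi}X)=\sigma_i^\top Y_{Bi}(X)$ and $\operatorname{tr}(S_{ai}X)=s_iY_{ai}(X)$ for all symmetric $X$. The network inputs are

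$$
\chi_{Di}=\Big(V_{ri},V_i,\int_0^t\sigma_i,\sigma_i,\mu_i^\top F_{ri}\Big),\qquad \chi_{Ji}=(\ddot q_{ri},\dot q_{ri},\dot q_i,e_{ai},s_i,\tau_{ri}^*).
$$

These inputs contain torques, so (10) is implicit. A *solution* means locally absolutely continuous states and measurable torques that satisfy the equations almost everywhere. As in [1], local solvability is not studied. The results apply to every solution, and uniqueness is not needed.

### B. Reduction to Two Adaptation Laws

*The integrators, biases, and networks form one gradient law.* For link $i$, take

$$
\hat\theta_i=\Big(K_{Ii}\!\int_0^t\!\sigma_i,\ \hat\varepsilon_{Di},\ \operatorname{vec}\hat W_{Di}\Big),\qquad \Phi_i=\big[\,I_6\ \ I_6\ \ I_6\otimes\Psi(\chi_{Di})^\top\big].
$$

These three terms of (10) sum to $\Phi_i\hat\theta_i$. By (11), $\dot{\hat\theta}_i=\operatorname{diag}(K_{Ii},\gamma_{2i}I_6,I_6\otimes\Gamma_{Bi})\,\Phi_i^\top\sigma_i$. The true value is $\theta_i=(0,\varepsilon_{Di}^*,\operatorname{vec}W_{Di}^*)$. An actuator is the same with dimension 1 in place of 6.

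*The barrier is a natural adaptation law.* Define

$$
\hat L_{i\pm}=\frac1{k_{bi}\mp e_{ai}},\qquad L_{i\pm}=\frac1{k_{bi}},\qquad Y_{i\pm}(X)=\pm\frac X2,\qquad S_{i\pm}=\pm\frac{s_i}2 .
$$

Partial fractions and $\dot e_{ai}=s_i$ give

$$
\frac{e_{ai}}{k_{bi}^2-e_{ai}^2}=Y_{i+}(\hat L_{i+})+Y_{i-}(\hat L_{i-}),\qquad \dot{\hat L}_{i\pm}=2\hat L_{i\pm}S_{i\pm}\hat L_{i\pm}. \tag{12}
$$

This is the natural law with $\gamma=\tfrac12$. The torque it estimates is $Y_{i+}(L_{i+})+Y_{i-}(L_{i-})=0$. The constraint $|e_{ai}|<k_{bi}$ says exactly that both estimates are finite and positive.

Now stack everything. Let $\alpha$ run over the link, actuator, and barrier estimates, and pad each $Y_\alpha$ with zeros outside its own subsystem. The whole controller becomes

$$
f_r=K\sigma+\Phi\hat\theta+\sum_\alpha Y_\alpha(\hat L_\alpha),\qquad \dot{\hat\theta}=\Gamma\Phi^\top\sigma,\qquad \dot{\hat L}_\alpha=\gamma_\alpha^{-1}\hat L_\alpha S_\alpha\hat L_\alpha, \tag{13}
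$$

where $\operatorname{tr}(S_\alpha X)=\sigma^\top Y_\alpha(X)$. The model (6)–(9) becomes

$$
f=M\dot v+Cv+G+\Phi\theta+d,\qquad \sum_\alpha Y_\alpha(L_\alpha)=M\dot v_r+Cv_r+G. \tag{14}
$$

The matrices $M,K,\Gamma$ are constant and positive definite, $C$ is skew-symmetric, and $\Phi$ is bounded because Gaussians are bounded. Write $\tilde\theta=\hat\theta-\theta$ and $\tilde L_\alpha=\hat L_\alpha-L_\alpha$, and let $x=(e,s,\tilde\theta,(\tilde L_\alpha)_\alpha)$ be the error state.

### C. Stability of the Entire System

**Theorem 1.** Let Assumption 1 hold, and let $|e_{ai}(0)|<k_{bi}$ for all $i$. Consider a solution on $[0,t_1)$, $t_1\le\infty$, with $\|d\|_2^2:=\int_0^{t_1}|d|^2<\infty$.

**(a)** The state stays in a compact set on which all pseudo-inertia estimates are positive definite and $|e_{ai}|<k_{bi}$. In particular, there is no finite escape time. The signals $v,v_r,f_r,\tau$ are bounded. If $d$ is bounded, so are $\ddot q$ and $f$.

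**(b)** The point $x=0$ is stable: $\sup_t|x(t)|\to0$ as $|x(0)|+\|d\|_2\to0$.

**(c)** If $t_1=\infty$, then $e$, $\dot e$, and $\sigma$ tend to zero.

For $d=0$ and $n=7$, this gives [1, Theorem 4] and the boundedness and error-constraint claims that end its proof. As usual in adaptive control, convergence refers to the tracking errors and not to the parameter estimates.

**Proof.** *Energy balance.* Work on the maximal initial interval on which all $\hat L_\alpha$ are finite and positive definite. Put

$$
T=\tfrac12\sigma^\top M\sigma,\qquad U=\tfrac12\tilde\theta^\top\Gamma^{-1}\tilde\theta+\sum_\alpha\gamma_\alpha\mathcal D(L_\alpha\|\hat L_\alpha),\qquad u=\Phi\tilde\theta+\sum_\alpha Y_\alpha(\tilde L_\alpha).
$$

By (13) and (14), $f_r-f=M\dot\sigma+(C+K)\sigma+u-d$. Multiply by $\sigma^\top$ and use (4) to get the first identity below. The second follows from (13) and (5):

$$
\dot T=-\sigma^\top K\sigma+\sigma^\top(d-u),\qquad \dot U=\sigma^\top u. \tag{15}
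$$

Let $\kappa=\lambda_{\min}(K)$. Add the identities, use $\sigma^\top d\le\frac\kappa2|\sigma|^2+\frac1{2\kappa}|d|^2$, and integrate:

$$
T(t)+U(t)+\frac\kappa2\int_0^t|\sigma|^2\le T(0)+U(0)+\frac1{2\kappa}\int_0^t|d|^2. \tag{16}
$$

*Boundedness and stability.* By (16) and Lemma 2, $\sigma$ and $\tilde\theta$ are bounded, and every $\hat L_\alpha$ stays in a compact subset of its cone. By continuity, the interval is therefore all of $[0,t_1)$. For the barrier estimates, this says that $\sup_t|e_{ai}|<k_{bi}$. With $\lambda=\min_i\lambda_i$, equation (2) and $|s|\le|\sigma|$ give

$$
|e(t)|\le\exp(-\lambda t)|e(0)|+\int_0^t\exp(-\lambda(t-\xi))\,|\sigma(\xi)|\,d\xi. \tag{17}
$$

So $e$ and $\dot e$ are bounded. Hence so are $q,\dot q,\dot q_r$, and $\ddot q_r=\ddot q_d+\Lambda\dot e$, and with them $v,v_r$, the regressors, $u,f_r$, and $\tau$. If $d$ is bounded, then

$$
J^\top MJ\,\ddot q=\tau-J^\top(M\dot J\dot q+Cv+G+\Phi\theta+d)
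$$

bounds $\ddot q$, and (14) bounds $f$. This proves (a). As $|x(0)|+\|d\|_2\to0$, the right side of (16) tends to zero uniformly in $t$. Lemma 2 and (17) then give (b).

*Convergence.* By (16), $T$ is integrable. Since $u$ is bounded, (15) gives

$$
\dot T\le\frac{|d-u|^2}{4\kappa}\le c_0+\frac{|d|^2}{2\kappa}
$$

for a constant $c_0$. Fix $\eta>0$. Integrate from $\xi$ to $t$, and average over $\xi\in[t-\eta,t]$:

$$
T(t)\le c_0\eta+\int_{t-\eta}^t\Big(\frac T\eta+\frac{|d|^2}{2\kappa}\Big).
$$

The integral tends to zero as $t\to\infty$. Since $\eta$ is arbitrary, $T\to0$, and so $\sigma\to0$. By (17) and (2), $e\to0$ and $\dot e\to0$. ∎

**Remark 2.** If $|q_{ri}|<k_{cri}$, then (a) gives $|q_i|<k_{cri}+k_{bi}$. A joint limit $|q_i|<k_{ci}$ therefore follows when $k_{bi}\le k_{ci}-k_{cri}$. In [1], this difference is written with the opposite sign.

## V. RESULTS

### A. Bounded Residuals

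Assumptions 1 and 2 of [1] require only that the disturbances and unmodeled dynamics be bounded. If the input-constraint mismatch is also bounded, then $d$ is bounded. The safety conclusion survives in this case.

**Corollary 1.** In Theorem 1, replace $\|d\|_2<\infty$ by $|d|\le\bar d$. There is still no finite escape time, and $|e_{ai}(t)|<k_{bi}$ for all $t$. If $t_1=\infty$, then

$$
\limsup_{t\to\infty}\frac1t\int_0^t|\sigma|^2\le\frac{\bar d^{\,2}}{\kappa^2}.
$$

**Proof.** Apply Theorem 1(a) on each finite interval, and divide (16) by $t$. ∎

The full conclusion does not survive. Some condition on the residual beyond boundedness is therefore needed in any proof of [1, Theorem 4].

**Proposition 1.** Let Assumption 1 hold with constant $q_d$. Let all disturbances and uncertainties in (6) and (8) vanish, except for $\tau_{hn}=a_0\sin t$ with $a_0>0$. Then no solution on $[0,\infty)$ with continuous $f_r$ has both bounded $\hat\theta,(\hat L_\alpha)_\alpha$ and $e,\dot e\to0$.

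**Proof.** See the Appendix.

### B. Comparison of the Proofs

The function $T+U$ coincides with the total accompanying function of [1], once a missing square in (46) there is restored. The simplification lies in how it is analyzed.

| Task | In [1] | Here |
|---|---|---|
| Coupling | Fourteen VPF identities and their cancellation | One transposition, (4) |
| Energy | Two subsystem theorems, with five and six storage terms | One balance, (15) |
| Constraint | A separate BLF and the lemma of [12] | The $1\times1$ case of Lemma 2 |
| Convergence | The virtual stability theorem of [2], cited | Proved by one average |

One could also combine [6], [9], and [12] in joint space. That route needs the joint-space inertia and Coriolis matrices with their skew-symmetry identity, a separate barrier argument, and an acceleration bound for Barbalat's lemma. Here, the mass matrix in the energy is constant and the barrier is already covered by Lemma 2. The averaging step, a one-sided variant of the familiar Barbalat argument [14], needs no acceleration bound.

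## VI. CONCLUSION

The controller of [1] consists of damping, one gradient law, and natural adaptation laws that include the barrier. Under Assumption 1, an admissible initial error, and a square-integrable residual, a single energy balance proves boundedness, constraint satisfaction, stability, and convergence. This contains the zero-residual case treated in [1]. For merely bounded residuals, the error constraint still holds, but boundedness and convergence cannot both be guaranteed. As in [1], actuator saturation is covered only through the hypothesis on the residual.

## VII. APPENDIX

### Proof of Proposition 1

Suppose that such a solution exists. Then $q\to q_d$, the signals $v,v_r,\dot v_r,\sigma$ tend to zero, and the regressors converge. By (13), the bounded controller states have derivatives that tend to zero. Along a subsequence of the windows $I_m=[2\pi m,2\pi m+2\pi]$, these states therefore converge uniformly to constants.

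Since $F_{rn}=F_{rn}^*$, the last motor torque is $\tau_n=\tau_{rn}^*+\mu_n^\top F_{rn}^*$. Let $y$ be either summand. It is the only torque among the inputs of its own network, so (10) has the form

$$
y=a(t)+\sum_jw_j(t)\exp\big(-(y-c_j)^2/\rho_j^2\big).
$$

Here $c_j$ and $\rho_j$ are constant, while $a$ and $w_j$ converge uniformly to constants on the chosen windows. The limiting equation is real analytic and has a bounded solution set, so it has finitely many roots. The bounded function $y$ approaches this finite set uniformly on the windows. Being continuous, it stays near a single root on each late window.

The oscillation of $\tau_n$ on these windows thus tends to zero, and so

$$
\int_{I_m}\tau_n\sin t\,dt\to0 .
$$

On the other hand, (1), (6), and (8) give

$$
\tau_n=\frac d{dt}\big(\mathcal I_n\dot q_n+\mu_n^\top M_nV_n\big)+\mu_n^\top(C_nV_n+G_n)+a_0\sin t .
$$

The expression under the derivative tends to zero, and the second term tends to a constant. Multiplying by $\sin t$ and integrating by parts shows that the same integral tends to $\pi a_0\ne0$. This is a contradiction. ∎

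## REFERENCES

[1] M. Hejrati and J. Mattila, "Physical human-robot interaction control of an upper limb exoskeleton with a decentralized neuro-adaptive control scheme," *IEEE Trans. Control Syst. Technol.*, doi:10.1109/TCST.2023.3338112; arXiv:2209.14823.

[2] W.-H. Zhu, *Virtual Decomposition Control: Toward Hyper Degrees of Freedom Robots*. Springer, 2010.

[3] M. Hejrati and J. Mattila, "Decentralized nonlinear control of redundant upper limb exoskeleton with natural adaptation law," in *Proc. IEEE-RAS Humanoids*, 2022; arXiv:2208.12184.

[4] M. Hejrati and J. Mattila, "Orchestrated robust controller for precision control of heavy-duty hydraulic manipulators," arXiv:2312.06304.

[5] M. Hejrati, A. H. Barjini, G. Alcan, and J. Mattila, "Adaptive modular geometric control of robotic manipulators," arXiv:2603.03965, 2026.

[6] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, vol. 6, no. 3, 1987.

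[7] G. Niemeyer and J.-J. E. Slotine, "Performance in adaptive manipulator control," *Int. J. Robot. Res.*, vol. 10, no. 2, 1991.

[8] P. M. Wensing and J.-J. E. Slotine, "Coriolis factorizations and their connections to Riemannian geometry," arXiv:2312.14425.

[9] T. Lee, J. Kwon, and F. C. Park, "A natural adaptive control law for robot manipulators," in *Proc. IEEE/RSJ IROS*, 2018.

[10] N. M. Boffi and J.-J. E. Slotine, "Implicit regularization and momentum algorithms in nonlinearly parameterized adaptive control and prediction," *Neural Comput.*, vol. 33, no. 3, 2021.

[11] R. Ortega and M. W. Spong, "Adaptive motion control of rigid robots: A tutorial," *Automatica*, vol. 25, no. 6, 1989.

[12] K. P. Tee, S. S. Ge, and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, no. 4, 2009.

[13] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

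[14] G. Tao, "A simple alternative to the Barbălat lemma," *IEEE Trans. Autom. Control*, vol. 42, no. 5, 1997.
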